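\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Rp}{\mathfrak{R}_{\mathrm{pool}}}
\newcommand{\Rs}{\mathfrak{R}_{\mathrm{samp}}}

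\title{\bf Two Observed Agents Suffice: Minimax Optimal Policy Optimization for Mean-Field Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mean-field multi-agent reinforcement learning, the learner sees the population only through $N$ sampled agents. The guarantee of Li et al.\ (2021) for mean-field proximal policy optimization (MF-PPO) asks for $N\asymp\epsilon^{-6}$ agents and $\epsilon^{-8}$ transitions to reach an $\epsilon$-optimal policy. We show that $N=2$ suffices at every accuracy, in the same sampling model. With rollouts, two agents and $\cO(\epsilon^{-4})$ transitions suffice, and only the first of their concentrability coefficients has to be finite. This sample complexity is minimax optimal among dimension-free bounds. We then study the harder problem in which actions during training must also be chosen from the $N$ samples. When the action values of all Markov policies are realizable, the minimax gap after $n$ transitions is of order
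$n^{-1/4}+N^{-1}+(N\log n)^{-1/2}$,
provided $N\le n^{1/2-\delta}$ for a fixed $\delta>0$, or $N\ge n^{1/2}$. The familiar $N^{-1/2}$ error is therefore not a barrier to learning in either model.
\end{abstract}

\section{Introduction}

Cooperative multi-agent reinforcement learning (MARL) seeks a policy for a team of agents that share one reward. When the agents are interchangeable, the joint state can be summarized by their state distribution. This leads to a mean-field Markov decision process (MDP) whose description does not grow with the team. The distribution itself is hidden, however, and the learner sees only a sample of $N$ agents from it. We ask how large $N$ must be.

Existing guarantees let $N$ grow polynomially with the target accuracy. \citet{wang2020} prove such a result for fitted Q-iteration on kernel mean embeddings. \citet{anand2024} learn from a subsample of $N$ agents in a finite system and obtain a gap of $\widetilde\cO(N^{-1/2})$. The closest work to ours is \citet{li2021}, who introduce MF-PPO, an actor-critic method with permutation-invariant networks \citep{zaheer2017}. Their main theorem gives a gap of $\cO(K^{-1/2})$ after $K$ policy updates. It requires $N=\Omega(K^3)$ agents, $\Omega(K^3)$ transitions per update and width $\Omega(K^6)$. Their bound on the critic contains an $N^{-1/2}$ term that further training does not remove, which they interpret as a phase transition in $N$.

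For a single, fully observed agent, the analysis of \citet{liu2019} on which MF-PPO rests has since been sharpened \citep{agarwal2021,cayci2022}. \citet{alfano2023} obtain $\widetilde\cO(\epsilon^{-4})$ samples for shallow networks, assuming concentrability along all iterates. Faster rates are known under further conditions, for example a non-degenerate Fisher matrix \citep{gaur2024,naskar2026}. Among the classical schemes compared by \citet{scherrer2014}, those that need coverage of the optimal policy alone must store a growing list of policies. All of these results assume that the state is observed exactly.

We improve the theorem of \citet{li2021} in three steps. First, we show that two observed agents suffice in their own sampling model (Theorem~\ref{thm:td}). Second, we propose Mean-Field Split-Sample Policy Optimization (MF-SPO), which uses rollouts and returns a single stationary network policy. It needs two agents and $\cO(\epsilon^{-4})$ transitions (Theorem~\ref{thm:main}), and we prove a matching lower bound. Table~\ref{tab} compares these results. Third, we remove a convenience of that model, namely that the policy can be run on the true distribution during training. The number of agents then does matter, and we determine how (Theorems~\ref{thm:samp} and~\ref{thm:lower}). It is $\Theta(\epsilon^{-2}/\log(1/\epsilon))$ for a sufficiently large polynomial budget of transitions, and $\Theta(1/\epsilon)$ for an unlimited budget.

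\begin{table}[h]
\centering\small
\begin{tabular}{lcccccc}
\toprule
 & Data & Agents & Updates & Transitions & Width & Coverage\\
\midrule
\citet{li2021} & stationary & $\epsilon^{-6}$ & $\epsilon^{-2}$ & $\epsilon^{-8}$ & $\epsilon^{-12}$ & all iterates\\
Theorem~\ref{thm:td} & stationary & $2$ & $\epsilon^{-2}$ & $\epsilon^{-6}$ & $\epsilon^{-4-8/(d-1)}$ & all iterates\\
Theorem~\ref{thm:main} & rollouts & $2$ & $\log(1/\epsilon)$ & $\epsilon^{-4}$ & $\epsilon^{-2-4/(d-1)}$ & initial policy\\
\bottomrule
\end{tabular}
\caption{Orders sufficient for a gap of $\epsilon$. Here $d\ge3$ is the input dimension of the network.}
\label{tab}
\end{table}

Several ingredients come from earlier work. Using two independent noisy copies to obtain an unbiased gradient goes back to \citet{baird1995} and \citet{cesa2011}. Training on the learner's own state distribution against a fixed rollout policy is the idea of \citet{ross2014}; \citet{huang2026} also use an on-policy inner regression loop. Contraction of the gap under the optimal stationary distribution appears in \citet{lan2023}, and our third algorithm follows the backward scheme of \citet{bagnell2003}. Pairing polynomial approximation with moment matching is standard in functional estimation \citep{cai2011}. The rates $N^{-1}$ and $(N\log n)^{-1/2}$ are known for estimating a binomial mixing distribution \citep{tian2017,vinayak2019}. The additional difficulty in an MDP is to evaluate, over an unbounded horizon, policies that the learner cannot execute.

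\textbf{Notations}. We write $\mathcal P(\cS)$ for the distributions on $\cS$ and $\norm{\cdot}_\rho$ for the $L^2(\rho)$ norm. For a policy $\pi$ and a function $F$ of state and action, $\inner{F}{\pi}$ is the function $x\mapsto\sum_aF(x,a)\pi(a|x)$. We write $J\sim\mathrm{Geo}$ if $\PP(J=j)=(1-\gamma)\gamma^j$ for $j\ge0$. All spaces are standard Borel and all maps are measurable.

\section{Problem Setup}\label{sec:setup}

We use the mean-field MDP of \citet{li2021}. A state is a pair $x=(s,\mu)$ in a subset of $\cS\times\mathcal P(\cS)$, where $s$ is the state of a tagged agent and $\mu$ is the distribution of the population. An action $a$ is a local decision rule shared by the agents, and there are $A\ge2$ of them. The reward $r(x,a)\in[0,1]$ and the transition kernel are unknown. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

For a Markov policy $\pi$, possibly time-varying, let
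\[
V^\pi(x)=(1-\gamma)\,\EE\Big[\sum_{t\ge0}\gamma^tr(x_t,a_t)\,\Big|\,x_0=x\Big],\qquad
Q^\pi(x,a)=(1-\gamma)r(x,a)+\gamma\,\EE[V^\pi(x')\mid x,a].
\]
Policies are stationary unless we say otherwise. Let $\pi^*$ be a deterministic optimal policy, with values $V^*,Q^*$ and stationary distribution $\nu^*$. As in \citet{li2021}, the objective and the optimality gap are
\[
\cL(\pi)=\EE_{\nu^*}V^\pi,\qquad \Delta(\pi)=\cL(\pi^*)-\cL(\pi)\in[0,1].
\]
We write $\pi_0$ for the uniform policy and $\nu_0$ for its stationary distribution.

A \emph{step}, or transition, is one visit to a state $(s,\mu)$. The learner sees $s$ and fresh independent samples $y_1,\dots,y_N\sim\mu$. An action is then taken, and the learner sees the action and the reward. There are two ways in which that action may be produced.

\begin{definition}[Execution protocols]
Under \emph{pooled execution}, the learner may have the action drawn from its actor evaluated at the true state $(s,\mu)$. Under \emph{sampled execution}, the learner must choose every action from its own observations and random coins.
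\end{definition}

Pooled execution is the protocol of \citet{li2021}. In both protocols the output is a policy of the mean-field MDP, and it is judged by $\Delta$.

We also distinguish two sources of data. \emph{Stationary sampling}, used by \citet{li2021}, returns independent tuples $(x,a,x',a')$ generated by the current policy $\pi_k$. Here $(x,a)$ follows the stationary state-action distribution $\sigma_k$ of $\pi_k$, and both states are observed as above. With \emph{rollouts}, the learner follows a trajectory and may restart it from $\nu_0$ at any time. Every step of a rollout is counted.

\section{Mean-Field Split-Sample Policy Optimization}\label{sec:algo}

MF-SPO alternates between evaluating a policy and improving it. It differs from MF-PPO in how it forms the gradient and in where it trains the critic.

\noindent$\bullet$ \textbf{Actor and Critic}. Let $z=(s,y,a)\in\RR^d$ with $\norm z_2\le1$. We use the two-layer network of \citet{li2021}, with $\theta$ denoting the displacement from the initial weights:
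\[
f_\theta(s,y,a)=\frac1{\sqrt m}\sum_{j=1}^mu_j\big((w_j+\theta_j)^\top z\big)_+,\qquad
F_\theta(x,a)=\EE_{y\sim\mu}f_\theta(s,y,a).
\]
The weights $u_j\sim\mathrm{Unif}\{\pm1\}$ and $w_j\sim\mathcal N(0,I_d/d)$ are independent and then fixed. The parameter lies in $\BB=\{\norm\theta_2\le R\}$, where $R\ge1$. The $j$-th block of $\nabla f_\theta$ is $m^{-1/2}u_j\ind\{(w_j+\theta_j)^\top z>0\}z$, and $\nabla F_\theta=\EE_{y\sim\mu}\nabla f_\theta$. We also allow a \emph{linear model} $f_\theta=\theta^\top\phi$ with known features $\norm{\phi(s,y,a)}_2\le1$ of any dimension.

In both cases $\norm{\nabla f_\theta}_2\le1$. Define the linearization and its error by
\begin{equation}\label{eq:zeta}
F^0_\theta=F_0+\theta^\top\nabla F_0,\qquad
\zeta=\sup_{\theta,\theta'\in\BB}\big\|F_\theta+(\theta'-\theta)^\top\nabla F_\theta-F^0_{\theta'}\big\|_\infty .
\end{equation}
In particular $|F_\theta-F^0_\theta|\le\zeta$. Fix a number $B\ge R+\norm{f_0}_\infty$, which bounds both $|f_\theta|$ and $|F_\theta^0|$. For a linear model, $\zeta=0$ and we take $B=R$. For the network, both quantities are controlled by the regularity condition of \citet{li2021}.

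\begin{proposition}\label{prop:width}
Let $d\ge3$. Suppose that $\PP_{y\sim\mu}(|w^\top(s,y,a)|\le t)\le ct/\norm w_2$ for all states $(s,\mu)$, all $a$, all $w\neq0$ and all $t>0$. With $\beta=(d-1)/(d+1)$, we have
\[
\EE_{\mathrm{init}}\norm{f_0}_\infty\le2,\qquad \EE_{\mathrm{init}}\,\zeta\le C_d\,c^\beta R^{1+\beta}m^{-\beta/2},
\]
where $C_d$ depends only on $d$.
\end{proposition}

From now on we condition on the initialization. The actor with parameter $\theta$ and temperature $\tau$ is $\pi_{\theta,\tau}(a|x)\propto\exp\{F_\theta(x,a)/\tau\}$.

\noindent$\bullet$ \textbf{Policy Evaluation}. The gradient of a squared loss is a product of two averages over $\mu$. MF-PPO estimates both from the same agents, which biases the product. We reserve one agent for the second factor. Given a label $Y$ at $(x,a)$, the update is
\begin{equation}\label{eq:split}
\theta_{t+1}=\Pi_\BB\Big(\theta_t-\eta\Big[\frac1{N-1}\sum_{i=2}^Nf_{\theta_t}(s,y_i,a)-Y\Big]\nabla f_{\theta_t}(s,y_1,a)\Big),
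\end{equation}
where $\Pi_\BB$ is the Euclidean projection onto $\BB$.

\noindent$\bullet$ \textbf{Policy Improvement}. We drop the proximal term and take a nearly greedy step. Such a step is safe if the critic is accurate on the states that the \emph{new} policy visits. We therefore draw each training state by running the policy that the current critic proposes, while the label comes from the old policy. Algorithm~\ref{alg:main} gives the details. It uses pooled execution.

\begin{algorithm}[h]
\caption{Mean-Field Split-Sample Policy Optimization}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Require}: number of updates $K$, number of agents $N\ge2$. Set $v=1+B^2/(N-1)$.
\FOR{$k=1,\dots,K$}
\STATE Set $T_k=\lceil4R^2\gamma^{-k}\rceil$, $\eta=R/\sqrt{vT_k}$, $\tau_k=\gamma^{k/4}/\log A$ and $\theta_1=0$.
\FOR{$t=1,\dots,T_k$}
\STATE Draw independent $J,J'\sim\mathrm{Geo}$. Restart from $\nu_0$ and run $\pi_{\theta_t,\tau_k}$ for $J$ steps, reaching $x$.
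\STATE Observe $s,y_1,\dots,y_N$ at $x$ and take a uniform action $a$.
\STATE Run $\pi_{k-1}$ for $J'$ more steps. Let $Y$ be the last reward seen, and apply \eqref{eq:split}.
\ENDFOR
\STATE Set $\pi_k=\pi_{\theta_t,\tau_k}$ for a uniformly random $t\in\{1,\dots,T_k\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Global Convergence with Two Agents}\label{sec:theory}

We make the realizability assumption of \citet{li2021}, with one radius for the actor and the critic.

\begin{assumption}\label{as:real}
For $\pi=\pi_0$ and for every $\pi=\pi_{\theta,\tau}$ with $\theta\in\BB$ and $\tau>0$, there is $\theta^\circ\in\BB$ such that $Q^\pi=F^0_{\theta^\circ}$.
\end{assumption}

Their bound involves, at every iteration $k$, the coefficient $\psi_k$ below. Our main result uses only $\kappa$:
\[
\psi_k=\Big\|\frac{\mathrm d(\nu^*\times\pi^*-\nu^*\times\pi_k)}{\mathrm d\sigma_k}\Big\|_{\sigma_k},\qquad
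\kappa=\Big\|\frac{\mathrm d\nu^*}{\mathrm d\nu_0}\Big\|_{\nu_0}\ge1 .
\]
A coefficient is infinite if the density does not exist. Since $\pi^*$ is deterministic and $\pi_0$ is uniform, $\psi_0=\kappa\sqrt{A-1}$. Thus $\kappa$ is their first coefficient up to scaling, and it does not depend on the run of the algorithm.

\begin{theorem}[Global Convergence of MF-SPO]\label{thm:main}
Let Assumption~\ref{as:real} hold and let $N\ge2$. Algorithm~\ref{alg:main} takes at most $n=10H^2R^2\gamma^{-K}$ steps in expectation, and its final policy satisfies
\[
\EE\,\Delta(\pi_K)\le 9\kappa\sqrt{AR}\,H^{5/2}\Big(\frac{1+B^2/(N-1)}{n}\Big)^{1/4}+5\kappa\sqrt A\,H^2\zeta .
\]
\end{theorem}

The number of agents enters only through a variance factor. With $N=2$, a gap of $\epsilon$ takes $K=\cO(\log(1/\epsilon))$ updates and $n=\cO(\epsilon^{-4})$ steps. Under the condition of Proposition~\ref{prop:width}, Markov's inequality shows that a width of order $\epsilon^{-2-4/(d-1)}$ is enough, with any fixed probability over the initialization.

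The reduction to two agents does not depend on rollouts. Algorithm~\ref{alg:td} in Appendix~\ref{app:alg} keeps the stationary sampling, the temporal-difference (TD) critic and the proximal update of MF-PPO.

\begin{theorem}[MF-PPO with Two Agents]\label{thm:td}
Let Assumption~\ref{as:real} hold. Run Algorithm~\ref{alg:td} with $N=2$, $K$ updates and $T$ tuples per update, and let $\psi^2=\max_{k<K}\EE\psi_k^2$. Then
\[
\frac1K\sum_{k=0}^{K-1}\EE\,\Delta(\pi_k)\le H\bigg[B\sqrt{\frac{2\log A}K}+\frac{2\psi\sqrt{HBR}}{T^{1/4}}+\zeta\Big(3\psi H+\sqrt{2K\log A}\Big)\bigg].
\]
\end{theorem}

Taking $K\asymp\epsilon^{-2}$, $T\asymp\epsilon^{-4}$ and $\zeta\lesssim\epsilon^2$ gives the second row of Table~\ref{tab}.

\textbf{\textit{Proof Sketch.}} Theorem~\ref{thm:main} follows from two lemmas; complete proofs are in Appendix~\ref{app:theory}. The first lemma bounds the error of the split update. It has no error floor in $N$, and it lets the training distribution depend on the current iterate.

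\begin{lemma}[Policy Evaluation]\label{lem:eval}
Let $Q=F^0_{\theta^\circ}$ with $\theta^\circ\in\BB$. Let $\Gamma\ge1$, $v=\Gamma+B^2/(N-1)$, $T\ge4R^2$ and $\eta=R/\sqrt{vT}$. Run \eqref{eq:split} from $\theta_1=0$, drawing $(x,a)$ in round $t$ from a distribution $\rho_t$ determined by the past. Suppose that, given the past and $(x,a)$, the label $Y$ is independent of $y_1,\dots,y_N$, has mean $Q(x,a)$ and has second moment at most $\Gamma$. Then
\[
\frac1T\sum_{t=1}^T\EE\norm{F_{\theta_t}-Q}_{\rho_t}^2\le2R\sqrt{v/T}+2\zeta^2 .
\]
\end{lemma}

For a policy $\pi'$ with state transition kernel $P_{\pi'}$, let $\rho^{\pi'}=\big((1-\gamma)\sum_{j\ge0}\gamma^j\nu_0P_{\pi'}^j\big)\times\pi_0$. The second lemma shows that a nearly greedy step contracts the gap, up to the critic's error under this distribution.

\begin{lemma}[Policy Improvement]\label{lem:improve}
For every policy $\pi$, every bounded $F$ and $\pi'\propto\exp(F/\tau)$,
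\[
\Delta(\pi')\le\gamma\Delta(\pi)+H\tau\log A+2\kappa\sqrt A\,H\,\norm{F-Q^\pi}_{\rho^{\pi'}} .
\]
\end{lemma}

Round $t$ of Algorithm~\ref{alg:main} samples from $\rho^{\pi'}$ with $\pi'=\pi_{\theta_t,\tau_k}$. The two lemmas therefore measure the error under the same distribution, and no coverage of the iterates is needed. The geometric growth of $T_k$ avoids a logarithmic factor in the total cost.

\section{Sampled Execution and Minimax Rates}\label{sec:minimax}

Under sampled execution the learner cannot run the policies $\pi_{\theta,\tau}$ in general. We therefore ask for realizability over a larger class.

\begin{assumption}\label{as:all}
For every time-varying Markov policy $\pi$ there is $\theta^\circ\in\BB$ such that $Q^\pi=F^0_{\theta^\circ}$.
\end{assumption}

Acting greedily on the sample average of the critic can lose order $N^{-1/2}$ at each step. The next theorem shows that the learner can nevertheless find a policy with a smaller gap.

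\begin{theorem}[Global Convergence under Sampled Execution]\label{thm:samp}
Let Assumption~\ref{as:all} hold and let $N\ge2$. Algorithm~\ref{alg:samp} in Appendix~\ref{app:alg} uses rollouts with sampled execution and takes at most $n$ steps in expectation. It returns a time-varying policy $\varpi$ with
\[
\EE\,\Delta(\varpi)\le C\bigg(\frac1{n^{1/4}}+\frac1N+\frac1{\sqrt{N\log(e+n/N^2)}}+\zeta\bigg),
\]
where $C$ depends only on $\gamma,A,R,B$ and $\kappa$.
\end{theorem}

For the lower bounds, fix $\gamma$ and $R\ge4$. Consider all problems with two actions, a linear model and $\kappa\le2$ that satisfy Assumption~\ref{as:all}. A learner uses rollouts, takes at most $n$ steps in expectation on each problem, and outputs a time-varying Markov policy. Let $\Rp(n,N)$ and $\Rs(n,N)$ be the minimax expected gaps under pooled and sampled execution.

\begin{theorem}[Lower Bounds]\label{thm:lower}
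There is $c_\gamma>0$, depending only on $\gamma$, such that for all $N\ge2$ and $n\ge R^2$,
\[
\Rp(n,N)\ge c_\gamma\frac{\sqrt R}{n^{1/4}},\qquad
\Rs(n,N)\ge c_\gamma\bigg(\frac{\sqrt R}{n^{1/4}}+\frac1N+\frac1{\sqrt{N\log n}}\bigg).
\]
The first bound holds even if the learner sees $\mu$ exactly.
\end{theorem}

Together with Theorems~\ref{thm:main} and~\ref{thm:samp}, this gives, for fixed $\gamma$, $R$ and $\delta>0$,
\begin{align*}
\Rp(n,N)&\asymp n^{-1/4} &&\text{for all }N\ge2,\\
\Rs(n,N)&\asymp n^{-1/4}+N^{-1}+(N\log n)^{-1/2} &&\text{for }2\le N\le n^{1/2-\delta}\text{ or }N\ge n^{1/2}.
\end{align*}
For the remaining $N$, the bounds on $\Rs$ differ by at most a factor $\cO(\sqrt{\log n})$. With a budget $n=\epsilon^{-b}$ for a fixed $b>4$, sampled execution thus reaches a gap of $\epsilon$ with $\Theta(\epsilon^{-2}/\log(1/\epsilon))$ agents and no fewer. With an unlimited budget, the number is $\Theta(1/\epsilon)$.

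\textbf{\textit{Proof Sketch.}} For the upper bound we build a nearly greedy policy whose action probabilities are polynomials in $F_\theta(x,\cdot)$. The learner may be unable to sample from it. It can still simulate the policy without bias, by attaching a signed weight to a random action.

\begin{lemma}[Signed Execution]\label{lem:signed}
For every $\theta\in\BB$ and $L\in[0,N]$, there are a policy $\pi$ and a randomized rule that maps $(s,y_1,\dots,y_N)$ to an action $\hat a$ and a weight $\omega\in\RR$, such that at every state $x$ and for every $a$,
\[
\EE[\omega\ind\{\hat a=a\}]=\pi(a|x),\qquad \EE\,\omega^2\le e^{13AL},\qquad
\max_{a'}F_\theta(x,a')-\inner{F_\theta}{\pi}(x)\le\frac{50A^2B}{\sqrt{N\max\{1,L\}}}.
\]
\end{lemma}

The weights multiply along a trajectory, so using the same level $L$ at every step would be too costly. We use level $L\gamma^j$ at depth $j$. The second moment of the product is then $e^{\cO(L)}$ at any horizon, while the discounted loss stays $\cO((NL)^{-1/2})$. This lets $L$ grow logarithmically with the budget.

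For the lower bound in $N$, one action leads to a population on which a later decision is more profitable. We choose the laws of the two populations to share many moments, so that $N$ agents reveal almost nothing about which action this is. Complete proofs are in Appendix~\ref{app:minimax}.

\section{Conclusion}

In the model of MF-PPO, two observed agents suffice for global optimality, and with rollouts they give the optimal dimension-free rate. A growing number of agents is needed only when training actions must be chosen from the samples. Some questions remain open. We have not optimized the dependence on $H$ or $A$. Theorem~\ref{thm:samp} uses a stronger realizability assumption than Theorem~\ref{thm:main}, and it leaves a logarithmic gap for $N$ just below $\sqrt n$. Finally, our lower bounds do not exclude faster rates whose constants depend on the dimension or spectrum of the features.

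\newpage
\appendix

\section{Algorithms for Stationary Sampling and Sampled Execution}\label{app:alg}

\begin{algorithm}[H]
\caption{MF-PPO with a Split TD Critic}\label{alg:td}
\begin{algorithmic}
\STATE \textbf{Require}: $K$ and $T$. Set $\upsilon=B\sqrt{K/(2\log A)}$ and $\eta=R/(2B\sqrt T)$.
\FOR{$k=0,\dots,K-1$}
\STATE Set $\theta_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Draw a stationary tuple $(x,a,x',a')$ of $\pi_k$. Observe agents $y_1,y_2$ at $x$ and $y'$ at $x'$.
\STATE Apply \eqref{eq:split} with $N=2$ and $Y=(1-\gamma)r(x,a)+\gamma f_{\theta_t}(s',y',a')$.
\ENDFOR
\STATE Set $\bar\theta_k=\frac1T\sum_{t=1}^T\theta_t$, \ $\alpha_{k+1}=\frac1{k+1}\sum_{j=0}^k\bar\theta_j$ \ and \ $\pi_{k+1}=\pi_{\alpha_{k+1},\,\upsilon/(k+1)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Policy Optimization with Signed Rollouts}\label{alg:samp}
\begin{algorithmic}
\STATE \textbf{Require}: budget $n$, number of agents $N\ge2$.
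\STATE Let $K\ge1$ be the largest integer with $10H^2R^2\gamma^{-K}\le n$. If there is none, output $\pi_0$.
\STATE Set $\Lambda=e+n/N^2$, $L=\min\{N,\log\Lambda/(26AH)\}$, $\Gamma=\sqrt\Lambda$ and $v=\Gamma+B^2/(N-1)$.
\STATE Set $\varpi_0=(\pi_0,\pi_0,\dots)$.
\FOR{$k=1,\dots,K$}
\STATE Set $T_k=\lceil4R^2\gamma^{-k}\rceil$, $\eta=R/\sqrt{vT_k}$ and $\theta_1=0$.
\FOR{$t=1,\dots,T_k$}
\STATE Restart at $x\sim\nu_0$, observe $s,y_1,\dots,y_N$, and take a uniform action $a$.
\STATE Take $J\sim\mathrm{Geo}$ more steps using the successive rules of $\varpi_{k-1}$. Record their weights $\omega_1,\dots,\omega_J$, where $\pi_0$ has weight one.
\STATE Let $Y$ be the last reward seen times $\omega_1\cdots\omega_J$, and apply \eqref{eq:split}.
\ENDFOR
\STATE Pick $t$ uniformly. Obtain $\pi_k$ and its rule from Lemma~\ref{lem:signed}, with $\theta_t$ and level $L\gamma^{K-k}$.
\STATE Let $\varpi_k$ use $\pi_k$ for one step and then follow $\varpi_{k-1}$.
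\ENDFOR
\STATE \textbf{Output}: $\varpi=\varpi_K$.
\end{algorithmic}
\end{algorithm}

\section{Proofs in Section \ref{sec:algo}}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
The contraction inequality \citep[Theorem 4.12]{ledoux1991} removes a $1$-Lipschitz map that vanishes at zero from an absolute Rademacher supremum, at the cost of a factor $2$. Hence
\[
\EE\norm{f_0}_\infty\le2\,\EE\Big\|m^{-1/2}\sum_ju_jw_j\Big\|_2\le2 .
\]
Fix $\theta,\theta'\in\BB$ and put $t_j=\norm{\theta_j}_2+\norm{\theta'_j}_2$, so that $\sum_jt_j^2\le4R^2$. The function inside the norm in \eqref{eq:zeta} equals
\[
\frac1{\sqrt m}\sum_ju_j\,\EE_{y\sim\mu}\Big[\big(\ind\{(w_j+\theta_j)^\top z>0\}-\ind\{w_j^\top z>0\}\big)(w_j+\theta'_j)^\top z\Big].
\]
If the two indicators differ, then $|w_j^\top z|\le\norm{\theta_j}_2$, and so $|(w_j+\theta'_j)^\top z|\le t_j$. This event has probability at most $\min\{1,ct_j/\norm{w_j}_2\}\le(ct_j/\norm{w_j}_2)^\beta$. By H\"older's inequality with exponents $2/(1+\beta)$ and $d+1$, the display is bounded in absolute value by
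\[
\frac{c^\beta}{\sqrt m}\sum_jt_j^{1+\beta}\norm{w_j}_2^{-\beta}\le\frac{c^\beta(2R)^{1+\beta}}{\sqrt m}\Big(\sum_j\norm{w_j}_2^{1-d}\Big)^{1/(d+1)} .
\]
The right side does not depend on $\theta,\theta',x$ or $a$. Since $\EE\norm{w_1}_2^{1-d}<\infty$ and $\frac12-\frac1{d+1}=\frac\beta2$, Jensen's inequality completes the proof.
\end{proof}

\section{Proofs in Section \ref{sec:theory}}\label{app:theory}

We use two facts repeatedly. First, if $Q=F^0_{\theta^\circ}$, then \eqref{eq:zeta} gives
\begin{equation}\label{eq:lin}
\big|(\theta-\theta^\circ)^\top\nabla F_\theta-(F_\theta-Q)\big|\le\zeta\qquad\text{for all }\theta\in\BB .
\end{equation}
Second, $V^{\pi'}-V^\pi=\inner{Q^\pi}{\pi'-\pi}+\gamma P_{\pi'}(V^{\pi'}-V^\pi)$. Iterating this gives the performance difference identity \citep{kakade2002}. Taking $\pi'=\pi^*$ and using the stationarity of $\nu^*$ gives a formula for the gap:
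\begin{equation}\label{eq:pd}
V^{\pi'}-V^\pi=\sum_{j\ge0}\gamma^jP_{\pi'}^j\inner{Q^\pi}{\pi'-\pi},\qquad
\Delta(\pi)=H\,\EE_{\nu^*}\inner{Q^\pi}{\pi^*-\pi}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
Write the update as $\theta_{t+1}=\Pi_\BB(\theta_t-\eta g_t)$, and let $D_t=F_{\theta_t}-Q$. Condition on the past and on $(x,a)$. The bracket in \eqref{eq:split} has mean $D_t(x,a)$ and variance at most $v$, and it is independent of $y_1$. Therefore
\[
\EE g_t=D_t(x,a)\nabla F_{\theta_t}(x,a),\qquad \EE\norm{g_t}_2^2\le D_t(x,a)^2+v .
\]
By \eqref{eq:lin},
\[
2(\theta_t-\theta^\circ)^\top\EE g_t\ge2D_t^2-2\zeta|D_t|\ge\tfrac32D_t^2-2\zeta^2 .
\]
The projection is nonexpansive and $\eta\le1/2$. Taking full expectations, we obtain
\[
\EE\norm{\theta_{t+1}-\theta^\circ}_2^2\le\EE\norm{\theta_t-\theta^\circ}_2^2-\eta\,\EE\norm{D_t}_{\rho_t}^2+2\eta\zeta^2+\eta^2v .
\]
Summing over $t$ bounds the average error by $R^2/(\eta T)+\eta v+2\zeta^2$, which is the claim.
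\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Let $G=\max_aQ^\pi(\cdot,a)-V^\pi\ge0$ and $E=\max_a|F-Q^\pi|(\cdot,a)$. At each state, $\pi'$ maximizes $\inner F{\pi'}$ plus $\tau$ times the entropy of $\pi'$. Hence $\inner F{\pi'}\ge\max_aF-\tau\log A$, and
\[
\inner{Q^\pi}{\pi'-\pi}\ge G-\tau\log A-2E .
\]
Let $\mathsf M=(1-\gamma)\sum_j\gamma^jP_{\pi'}^j$, which is a Markov kernel. Insert the last bound into the first identity in \eqref{eq:pd}. Since $G\ge0$, we may keep only its $j=0$ term, which gives
\[
V^{\pi'}-V^\pi\ge G-H\tau\log A-2H\,\mathsf ME .
\]
Now integrate against $\nu^*$. The left side becomes $\Delta(\pi)-\Delta(\pi')$. The second identity in \eqref{eq:pd} gives $\EE_{\nu^*}G\ge(1-\gamma)\Delta(\pi)$. Finally, by the Cauchy--Schwarz and Jensen inequalities and $E^2\le\sum_a(F-Q^\pi)^2$,
\[
\EE_{\nu^*}\mathsf ME\le\kappa\big(\EE_{\nu_0}\mathsf M(E^2)\big)^{1/2}\le\kappa\sqrt A\,\norm{F-Q^\pi}_{\rho^{\pi'}} .\qedhere
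\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the first $k-1$ updates. In round $t$ of update $k$, the pair $(x,a)$ has law $\rho_t=\rho^{\pi_{\theta_t,\tau_k}}$. The label lies in $[0,1]$ and has conditional mean $Q^{\pi_{k-1}}(x,a)$. It is conditionally independent of the sampled agents, because no action depends on them. So Lemma~\ref{lem:eval} applies with $\Gamma=1$. Since $T_k\ge4R^2\gamma^{-k}$, Jensen's inequality gives, for the uniformly chosen $t$,
\begin{equation}\label{eq:stage}
\EE\norm{F_{\theta_t}-Q^{\pi_{k-1}}}_{\rho_t}\le v^{1/4}\gamma^{k/4}+\sqrt2\,\zeta .
\end{equation}
Apply Lemma~\ref{lem:improve} with $F=F_{\theta_t}$. As $\tau_k\log A=\gamma^{k/4}$ and $\kappa,v\ge1$, we get
\[
\EE\Delta(\pi_k)\le\gamma\,\EE\Delta(\pi_{k-1})+3\kappa\sqrt A\,H\big(v^{1/4}\gamma^{k/4}+\zeta\big).
\]
We have $\Delta(\pi_0)\le1$ and
\begin{equation}\label{eq:geom}
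\sum_{k=1}^K\gamma^{K-k}\gamma^{k/4}\le\frac{\gamma^{K/4}}{1-\gamma^{3/4}}\le\frac43H\gamma^{K/4}.
\end{equation}
Unrolling the recursion yields $\EE\Delta(\pi_K)\le5\kappa\sqrt AH^2(v^{1/4}\gamma^{K/4}+\zeta)$. The stated bound follows from $\gamma^K=10H^2R^2/n$ and $5\cdot10^{1/4}<9$.

A round takes $J+1+J'$ steps, whose mean is at most $2H$. The number of rounds is at most $\sum_{k\le K}5R^2\gamma^{-k}\le5HR^2\gamma^{-K}$. The expected number of steps is therefore at most $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:td}]
\emph{The critic.} Condition on the updates before $k$. Write $Q^{\pi_k}=F^0_{\theta^\circ}$ and $D_t=F_{\theta_t}-Q^{\pi_k}$, and let $g_t$ be the update direction. Then $\norm{g_t}_2\le2B$. Given the tuple, the agents $y_1,y_2,y'$ are independent. By the Bellman equation, the mean of $g_t$ given the past is therefore
\[
\bar g_t=\EE\big[\big(D_t(x,a)-\gamma D_t(x',a')\big)\nabla F_{\theta_t}(x,a)\big].
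\]
Both $(x,a)$ and $(x',a')$ have law $\sigma_k$. By \eqref{eq:lin} and the Cauchy--Schwarz inequality,
\[
(\theta_t-\theta^\circ)^\top\bar g_t\ge\frac{\norm{D_t}_{\sigma_k}^2}H-2\zeta\norm{D_t}_{\sigma_k}\ge\frac{\norm{D_t}_{\sigma_k}^2}{2H}-2H\zeta^2 .
\]
Telescoping $\EE\norm{\theta_t-\theta^\circ}_2^2$ as in Lemma~\ref{lem:eval} gives
\[
\frac1T\sum_t\EE\norm{D_t}_{\sigma_k}^2\le H\Big(\frac{R^2}{\eta T}+4\eta B^2\Big)+4H^2\zeta^2=\frac{4HBR}{\sqrt T}+4H^2\zeta^2 .
\]
Let $h_k=F^0_{\bar\theta_k}$. Since $F^0_\theta$ is affine in $\theta$, the function $h_k$ is within $\zeta$ of $\frac1T\sum_tF_{\theta_t}$. Thus
\begin{equation}\label{eq:td}
\big(\EE\norm{h_k-Q^{\pi_k}}_{\sigma_k}^2\big)^{1/2}\le2\sqrt{HBR}\,T^{-1/4}+3H\zeta .
\end{equation}

\emph{The actor.} Let $\hat\pi_k\propto\exp(\sum_{j<k}h_j/\upsilon)$. For gains in $[-B,B]$, exponential weights has regret at most $\upsilon\log A+KB^2/(2\upsilon)$ \citep[Theorem 2.2]{cesa2006}. So at every state,
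\[
\sum_{k<K}\inner{h_k}{\pi^*-\hat\pi_k}\le B\sqrt{2K\log A}.
\]
We have $\hat\pi_0=\pi_0$, and $\sum_{j<k}h_j=kF^0_{\alpha_k}$ for $k\ge1$. The logits of $\pi_k$ and $\hat\pi_k$ therefore differ by at most $K\zeta/\upsilon$. The derivative of a softmax $\pi$ in a direction $h$ has $\ell_1$ norm $\EE_\pi|h-\EE_\pi h|\le\norm h_\infty$. Hence $\norm{\pi_k-\hat\pi_k}_1\le K\zeta/\upsilon$, and
\begin{equation}\label{eq:hedge}
\frac1K\sum_{k<K}\inner{h_k}{\pi^*-\pi_k}\le B\sqrt{2\log A/K}+\zeta\sqrt{2K\log A}.
\end{equation}
By \eqref{eq:pd} and the definition of $\psi_k$,
\[
\Delta(\pi_k)\le H\,\EE_{\nu^*}\inner{h_k}{\pi^*-\pi_k}+H\psi_k\norm{h_k-Q^{\pi_k}}_{\sigma_k}.
\]
Average over $k$ and take expectations. Bound the first term by \eqref{eq:hedge}, and the second by the Cauchy--Schwarz inequality and \eqref{eq:td}.
\end{proof}

\section{Proofs in Section \ref{sec:minimax}}\label{app:minimax}

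\subsection{Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:signed}]
Fix $x$ and write $F(a)=F_\theta(x,a)$.

Suppose first that $L<1$ or $N<A$. Let $\hat a$ maximize $\hat F(a)=\frac1N\sum_if_\theta(s,y_i,a)$, let $\omega=1$, and let $\pi(\cdot|x)$ be the law of $\hat a$. The loss is at most $2\,\EE\max_a|\hat F(a)-F(a)|\le2B\sqrt{A/N}$. This suffices, because $\max\{1,L\}\le A$.

Now let $L\ge1$ and $N\ge A$. Put $M=\lfloor N/A\rfloor\ge N/(2A)$. Let $\ell$ be the largest integer congruent to $1$ modulo $4$ that is at most $\max\{1,\sqrt{NL}/A\}$. Then $q=(\ell+1)/2$ is odd, and
\begin{equation}\label{eq:deg}
\ell\le M,\qquad \ell^2/M\le L,\qquad q\ge\sqrt{NL}/(10A).
\end{equation}

\emph{Step 1: a polynomial comparison.} Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$. Since $q$ is odd, $h(t)=(\mathsf T_q(t)/t)^2$ is an even polynomial, and $|\mathsf T_q(t)|=|\sin(q\arcsin t)|$ on $[-1,1]$. Define
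\[
p(u)=\int_{-1}^uh(t)\,\mathrm dt\Big/\int_{-1}^1h(t)\,\mathrm dt .
\]
This polynomial has degree $\ell$, maps $[-1,1]$ to $[0,1]$, and satisfies $p(-u)=1-p(u)$. For $|t|\le1/q$ we have $q\arcsin|t|\le\pi/2$, so $h(t)\ge4q^2/\pi^2$. The denominator is thus at least $8q/\pi^2$. Since $h(t)\le t^{-2}$ on $[-1,1]$,
\begin{equation}\label{eq:tail}
u\,p(-u)\le\pi^2/(8q)\qquad\text{for }0\le u\le1 .
\end{equation}

\emph{Step 2: the policy.} Go through the actions in a fixed order, keeping a champion. The champion $a$ beats the next action $a'$ with probability $p(u)$, where
\[
u=\frac{F(a)-F(a')}{4B}\in[-\tfrac12,\tfrac12].
\]
Let $\pi(\cdot|x)$ be the law of the final champion. By \eqref{eq:tail}, the expected value of the winner of a comparison is at least $\max\{F(a),F(a')\}-5B/q$. By induction over the $A-1$ comparisons, $\inner F\pi\ge\max_aF(a)-5AB/q$. With \eqref{eq:deg}, this proves the third claim.

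\emph{Step 3: an unbiased estimate of $p(u)$.} Give each comparison its own block of $M$ agents. Within a block, set
\[
\xi_i=\frac{f_\theta(s,y_i,a)-f_\theta(s,y_i,a')}{4B}.
\]
These variables are independent, with mean $u$ and variance at most $1/4$. Let $U_j(\xi)$ be the average of $\prod_{i\in I}\xi_i$ over the $j$-element subsets $I$ of the block. If $p(t)=\sum_jc_jt^j$, put $W=\sum_{j\le\ell}c_jU_j(\xi)$. Then $\EE W=p(u)$.

Expanding the products gives $U_j(\xi)=\sum_i\binom jiu^{j-i}U_i(\xi-u)$. Hence $W=\sum_j\frac{p^{(j)}(u)}{j!}U_j(\xi-u)$. Products of the centered variables over distinct subsets are orthogonal, so
\begin{equation}\label{eq:var}
\EE W^2\le\sum_{j=0}^\ell\Big(\frac{p^{(j)}(u)}{j!}\Big)^2\,4^{-j}\binom Mj^{-1}.
\end{equation}

We bound the derivatives by Cauchy's estimate. The function $p(\sin\vartheta)$ is a trigonometric polynomial of degree $\ell$, bounded by one on the real line. By the maximum principle, $|p(\sin\vartheta)|\le e^{\ell|\operatorname{Im}\vartheta|}$ for complex $\vartheta$. On the complex disc $|t|\le3/4$, the derivative of $\arcsin$ has modulus less than $2$. It follows that $|p(t)|\le e^{2\ell\varrho}$ whenever $|t-u|\le\varrho\le1/4$. Taking $\varrho=j/(4\ell)$ gives
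\[
|p^{(j)}(u)|/j!\le(4\sqrt e\,\ell/j)^j\qquad\text{for }1\le j\le\ell .
\]
Since $\binom Mj\ge(M/j)^j$, the $j$-th term of \eqref{eq:var} is at most $(4e\ell^2/(jM))^j\le(4eL)^j/j!$. The term $j=0$ is at most one. Thus $\EE W^2\le e^{11L}$. The same argument applied to $1-p$ gives $\EE(1-W)^2\le e^{11L}$.

\emph{Step 4: the rule.} Decide each comparison by a fair coin. Record the factor $2W$ if the champion wins and $2(1-W)$ otherwise. Let $\hat a$ be the final champion, and let $\omega$ be the product of the factors.

Condition on the earlier comparisons. The factor times the indicator that the champion wins has mean $p(u)$, and the factor times the indicator that it loses has mean $1-p(u)$. The factor has second moment at most $4e^{11L}\le e^{13L}$. Multiplying over the comparisons, and summing over the sequences of outcomes that end in $a$, proves the first two claims.
\end{proof}

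\begin{proof}[Proof of Theorem~\ref{thm:samp}]
If no admissible $K$ exists, then $n$ is bounded by a constant and the claim follows from $\Delta\le1$. Otherwise the expected number of steps is at most $n$, as in Theorem~\ref{thm:main}, and $\gamma^K\le10H^2R^2/(\gamma n)$.

\emph{Labels.} Condition on the first $k-1$ stages. The agents are sampled afresh at every step, and a transition depends only on the state and action. We may therefore apply Lemma~\ref{lem:signed} one step at a time, starting from the last. This shows that, for each $j$, the conditional mean of $\omega_1\cdots\omega_j\,r(x_j,a_j)$ is the expected reward at time $j$ when $(x,a)$ is followed by $\varpi_{k-1}$. Hence $\EE[Y\mid x,a]=Q^{\varpi_{k-1}}(x,a)$. The same conditioning gives
\[
\EE[Y^2\mid x,a]\le\exp\Big(13A\sum_{i<k}L\gamma^{K-i}\Big)\le e^{13AHL}\le\Gamma .
\]
The label does not use the agents sampled at $x$. By Assumption~\ref{as:all}, Lemma~\ref{lem:eval} applies with $\rho_t=\nu_0\times\pi_0$. So \eqref{eq:stage} holds for the chosen critic $F=F_{\theta_t}$, with $\varpi_{k-1}$ in place of $\pi_{k-1}$ and with the present value of $v$.

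\emph{Recursion.} Write $Q=Q^{\varpi_{k-1}}$. Since $V^{\varpi_k}=\inner Q{\pi_k}$,
\[
V^*-V^{\varpi_k}=\gamma P_{\pi^*}(V^*-V^{\varpi_{k-1}})+\inner Q{\pi^*-\pi_k}.
\]
By Lemma~\ref{lem:signed}, the last term is at most $2\max_a|F-Q|+50A^2B/\sqrt{NL\gamma^{K-k}}$. Integrating against $\nu^*$ gives
\[
\Delta(\varpi_k)\le\gamma\Delta(\varpi_{k-1})+2\kappa\sqrt A\,\norm{F-Q}_{\nu_0\times\pi_0}+\frac{50A^2B}{\sqrt{NL}}\,\gamma^{-(K-k)/2}.
\]
Unroll this using \eqref{eq:stage}, \eqref{eq:geom} and $\sum_{j\ge0}\gamma^{j/2}\le2H$. Since $v\le(1+B^2)\sqrt\Lambda$, we obtain
\[
\EE\Delta(\varpi_K)\lesssim\Lambda^{1/8}n^{-1/4}+(NL)^{-1/2}+\zeta .
\]
The choice of $L$ gives $(NL)^{-1/2}\lesssim N^{-1}+(N\log\Lambda)^{-1/2}$. If $n\le N^2$, then $\Lambda\le e+1$ and the first term is $\cO(n^{-1/4})$. If $n>N^2$, then $n\ge\Lambda N^2/(e+1)$, and the first term is $\lesssim N^{-1/2}\Lambda^{-1/8}\lesssim(N\log\Lambda)^{-1/2}$.
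\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two families of problems. In both, the actions are $\pm1$, and $\cS$ is finite and contains two states labelled $\pm1$. The reward is $\ind\{s=+1\}$. The features are $\phi(z)=(1,e_z)/\sqrt2$, where $e_z$ is the standard basis vector indexed by the triple $z=(s,y,a)$. A function $z\mapsto c+h(z)$ is then represented by a parameter with
\begin{equation}\label{eq:norm}
\norm\theta_2^2=2\Big(c^2+\sum_zh(z)^2\Big).
\end{equation}
If $\pi$ is the first decision rule of the output $\varpi$, then $V^\varpi\le\inner{Q^*}\pi$. Therefore
\begin{equation}\label{eq:first}
\Delta(\varpi)\ge\EE_{\nu^*}\big[V^*-\inner{Q^*}\pi\big].
\end{equation}

\textbf{Family I: the term in $n$.} Let $M=\lceil R\sqrt n\rceil$ and $\lambda^2=M/(16n)$. Then $\lambda\le1/2$ and $M\lambda^2\le R^2/4$. The population is a fixed, known point mass, so the state is fully observed and the two protocols coincide. Besides $\pm1$, the set $\cS$ contains $M$ contexts. A problem is indexed by $\chi\in\{\pm1\}^M$. From context $i$, action $a$ leads to $\pm1$ with probability $(1\pm a\chi_i\lambda)/2$. From $\pm1$, the chain moves to a uniform context.

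Under every policy, each context has stationary mass $1/(2M)$. The distribution $\nu_0$ gives mass $1/4$ to each of $\pm1$. So $\nu_0$ does not depend on $\chi$, and $\nu^*\le2\nu_0$. For any time-varying policy,
\[
Q(i,a)=c+\gamma(1-\gamma)a\chi_i\lambda/2
\]
at the contexts, where $c\in[0,1]$ depends on neither $i$ nor $a$. The four remaining values of $Q$ lie in $[0,1]$. By \eqref{eq:norm}, $\norm\theta_2^2\le10+M\lambda^2/16\le R^2$. These problems therefore belong to the class.

Let $n_i$ be the number of steps at context $i$, and let $\chi^i$ be $\chi$ with its $i$-th sign flipped. By the chain rule, the KL divergence between the laws of the learner's run under $\chi$ and $\chi^i$ is at most
\[
\EE_\chi[n_i]\,\lambda\log\frac{1+\lambda}{1-\lambda}\le4\lambda^2\,\EE_\chi[n_i].
\]
Its average over uniform $i$ and $\chi$ is at most $4\lambda^2n/M=1/4$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. The optimal actions at $i$ under $\chi$ and $\chi^i$ are opposite. Hence $\pi$ takes the wrong action with average probability at least $1/4$. A wrong action costs $\gamma(1-\gamma)\lambda$, and the contexts have total mass $1/2$. By \eqref{eq:first}, some $\chi$ has
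\[
\EE\Delta(\varpi)\ge\frac{\gamma(1-\gamma)\lambda}8\ge\frac{\gamma(1-\gamma)\sqrt R}{32\,n^{1/4}} .
\]

\textbf{Family II: the terms in $N$.} We use Lemma~1 of \citet{cai2011}. For each even $k$, it gives two distributions on $[-1,1]$ with equal moments up to order $k$, whose values of $\EE|u|$ differ by twice the error of the best uniform approximation of $|u|$ by polynomials of degree $k$. By Bernstein's theorem, quoted there, $k$ times this error tends to a positive constant. So for an absolute $c_0>0$ and every integer $\ell\ge1$, there is a pair with equal moments up to order $\ell$ and difference at least $c_0/\ell$.

Now let
\[
M=N+1,\qquad \ell=\min\{M,\lceil\log(2n)\rceil\},\qquad b=e^{-3/2}\sqrt{\ell/M}.
\]
Scaling the pair by $b$ gives distributions $P_+$ and $P_-$ on $[-b,b]$, with equal moments up to order $\ell$ and
\begin{equation}\label{eq:gap}
g:=\EE_{P_+}|u|-\EE_{P_-}|u|\ge\frac{c_0e^{-3/2}}{\sqrt{M\ell}}\gtrsim\frac1N+\frac1{\sqrt{N\log n}} .
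\end{equation}

\emph{The problems.} Let $\cS=\{\mathsf{start},\mathsf{mid},+1,-1\}$, and let $\mu_u$ be the distribution on $\{\pm1\}$ with mean $u$. There are two problems, indexed by $\chi\in\{\pm1\}$.
\begin{itemize}
\item From $(\mathsf{start},\mu_0)$, action $a$ leads to $(\mathsf{mid},\mu_u)$ with $u\sim P_{a\chi}$.
\item From $(\mathsf{mid},\mu_u)$, action $a$ leads to $(\pm1,\mu_0)$ with probability $(1\pm au)/2$.
\item From $(\pm1,\mu_0)$, the chain returns to $(\mathsf{start},\mu_0)$.
\end{itemize}
Each of the three layers has stationary mass $1/3$. Under $\nu_0$, the middle layer has $u\sim(P_++P_-)/2$ and the last layer is uniform. So $\nu_0$ does not depend on $\chi$, and $\nu^*\le2\nu_0$.

For any time-varying policy, there is $c\in[0,1]$ such that
\[
Q((\mathsf{mid},\mu_u),a)=\EE_{y\sim\mu_u}\big[\gamma(1-\gamma)(1+ay)/2+\gamma^2c\big].
\]
At the other states, $Q$ depends only on $(s,a)$. Thus $Q$ is the population average of a $[0,1]$-valued function on the $16$ triples with $y=\pm1$. Using \eqref{eq:norm} with the constant $1/2$ gives $\norm\theta_2^2\le17/2\le R^2$. Both problems therefore belong to the class.

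The optimal value at $(\mathsf{mid},\mu_u)$ is a constant plus $\gamma(1-\gamma)|u|/2$. So the optimal action at $\mathsf{start}$ is $\chi$, and the other action costs $\gamma^2(1-\gamma)g/2$.

\emph{Indistinguishability.} Under sampled execution, a visit to the middle layer can be simulated from $M$ independent signs $\xi_1,\dots,\xi_M\sim\mu_u$. The first $N$ signs are the observed agents. If the learner then plays $a$, the next tagged state is $a\xi_M$.

Let $\mathsf Q_\pm$ be the law of the sign vector when $u\sim P_\pm$. Its density with respect to the uniform distribution on $\{\pm1\}^M$ is
\[
\EE_{P_\pm}\prod_{i=1}^M(1+u\xi_i)=\sum_{I\subseteq\{1,\dots,M\}}\EE_{P_\pm}\big[u^{|I|}\big]\prod_{i\in I}\xi_i .
\]
If $\ell=M$, the two laws coincide. Otherwise $\ell\ge\log(2n)$. By Parseval's identity and $\binom Mj\le(eM/j)^j$,
\[
\mathrm{TV}(\mathsf Q_+,\mathsf Q_-)\le\frac12\Big(\sum_{j>\ell}\binom Mj(2b^j)^2\Big)^{1/2}\le\Big(\sum_{j>\ell}e^{-2j}\Big)^{1/2}\le e^{-\ell}\le\frac1{2n}.
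\]

Couple the learner's runs on the two problems, using the same coins and the same restarts. After each action at $\mathsf{start}$, use a maximal coupling of the sign vectors. While the runs agree, each such action separates them with probability at most $1/(2n)$. The expected number of these actions is at most $n$. So the two runs give the same output with probability at least $1/2$.

Averaged over $\chi$, the rule $\pi$ is therefore wrong at $\mathsf{start}$ with probability at least $1/4$. By \eqref{eq:first}, one of the two problems has
\[
\EE\Delta(\varpi)\ge\gamma^2(1-\gamma)g/24 .
\]
Combining this with \eqref{eq:gap} and Family~I proves the theorem.
\end{proof}

\begin{remark}
The same families apply to the tangent features $\phi=\nabla f_0$ of a wide ReLU network. Encode $z$ by one constant coordinate and one-hot blocks for $s$, $y$ and $a$, all scaled by $1/2$. Then
\[
t=z^\top z'=\tfrac14\big(1+\ind\{s=s'\}+\ind\{y=y'\}+\ind\{a=a'\}\big).
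\]
As $m\to\infty$, the Gram matrix of the tangent features converges almost surely to the matrix with entries $t/4+t\arcsin(t)/(2\pi)$. Its expansion in products of the three indicators has nonnegative coefficients, and each such product is a positive semidefinite kernel. The term $t/4$ contains a constant, and the term $t^4/(12\pi)$ contains $\ind\{z=z'\}$. For large $m$, the Gram matrix thus dominates an absolute constant times that of the features used above. The lower bounds carry over after enlarging $R$ by an absolute factor. In Family~I the input dimension grows with $n$.
\end{remark}

\end{document}
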